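# Convergence of Greedy Rank-One Descent: Optimal Rates up to a Logarithmic Saturation Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy rank-one descent solves a matrix problem by adding one rank-one correction at a time and never revising earlier ones. It includes matrix matching pursuit and the progressive Proper Generalized Decomposition. When the Hessian is the identity, it reproduces the singular value decomposition. We ask whether this optimality survives when the Hessian is only within distance $\delta$ of the identity. We prove a dimension-free Lebesgue-type inequality. It shows that the method matches the best low-rank approximation rate $t^{-\alpha}$ for all $\alpha\le(\frac12-o(1))\log_2(1/\delta)$. We then construct a problem with a finite-rank solution on which the exact method converges no faster than $t^{-(1+o(1))\log_2(1/\delta)}$. Hence dimension-free exponential convergence fails for every $\delta>0$, and the method saturates at order $\Theta(\log(1/\delta))$. As an application, we obtain recovery guarantees for low-rank matrix sensing without refitting or weight decay.

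## 1 Introduction

Many large matrix problems have solutions of nearly low rank. An inexpensive way to exploit this is to build the solution from successive rank-one corrections. In scientific computing this is the progressive Proper Generalized Decomposition (PGD) (Ammar et al., 2006; Le Bris et al., 2009). In signal processing it is matching pursuit (MP) over rank-one matrices. It is also Truncated Spectral Descent (TSD) with truncation level one (Yang et al., 2026).

For the objective $\frac12\|X-X^*\|_F^2$, the $t$-th iterate is a best rank-$t$ approximation of $X^*$. For other quadratics, the known guarantees are much weaker. Dimension-free rates have exponents below $1/5$, and exponential rates deteriorate with the dimension. To our knowledge, the following question has remained open even for condition numbers arbitrarily close to one.

> Does greedy rank-one descent converge at the rate of best low-rank approximation? In particular, does it converge exponentially, independently of the dimension, when the solution has finite rank?

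**Our Goal and Contributions.** We answer this question for Hessians within a small distance $\delta$ of the identity. The negative part then applies to every bound on the condition number that exceeds one.

- *Optimal Rates below Saturation:* Theorem 4.1 shows that every algebraic rate of order up to $(\frac12-o(1))\log_2(1/\delta)$ is attained. Inexact steps are allowed, and for them the constant $\frac12$ is sharp.
- *Saturation of the Exact Methods:* Theorem 4.2 gives one quadratic problem, with a solution of finite rank, on which exact TSD, MP and PGD coincide and converge only polynomially.
- *Low-Rank Matrix Recovery:* Theorem 5.1 treats noisy measurements under restricted isometry. For noiseless Gaussian measurements with oversampling ratio $\rho$, the relative error is at most $\exp(-c\log^2\rho)$.

| | Setting | Dimension-free | Error after $t$ steps |
|---|---|---|---|
| DeVore and Temlyakov (1996); Sil'nichenko (2004) | bounded nuclear norm | yes | $O(t^{-1/6})$; $O(t^{-0.182})$ |
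| Cancès et al. (2011) | finite dimension | no | exponential |
| This work (Theorem 4.1) | best error $O(t^{-\alpha})$, $\alpha\le(\frac12-o(1))\log_2\frac1\delta$ | yes | $O(t^{-\alpha})$ |
| This work (Theorem 4.2) | a finite-rank solution | yes | $\Omega(t^{-(1+o(1))\log_2(1/\delta)})$ |

*Table 1: Guarantees for greedy rank-one descent. The first two rows do not require small $\delta$.*

## 2 Related Work

**Truncated Spectral Descent.** Yang et al. (2026) control the progress of a truncated spectral step through its alignment with the residual. They bound this alignment over all ordered singular value profiles, choose the truncation level to balance spiked and flat profiles, and close an induction along a geometric envelope. We study this step at truncation level one. Their bound for one rank-one step depends on a rank, and in our problem the rank grows along the trajectory. We therefore bound the total alignment of a block of steps.

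**Pure Greedy Algorithms.** The exponent $0.182\ldots$ cannot be improved for general dictionaries (Klusowski and Siegel, 2023). Le Bris et al. (2009) connected PGD to this theory. Kressner and Sirković (2015) studied rank-one corrections for matrix equations and accelerated them by Galerkin projection. Lebesgue-type inequalities for incoherent dictionaries appear in Donoho et al. (2007), but the rank-one dictionary has coherence one. For sparse vectors, Luo et al. (2016) prove polynomial rates and conjecture nearly exponential convergence as the design approaches orthogonality.

**Corrective Methods.** Re-optimizing over all selected row and column spaces gives accuracy $\varepsilon$ with rank proportional to $\log(1/\varepsilon)$ (Axiotis and Sviridenko, 2021). Theorem 4.2 shows that this guarantee is lost without the correction.

## 3 Preliminaries

### 3.1 Notations

Matrices are real, finite or countably infinite, and have finite Frobenius norm. We write $\|X\|_2$ for the spectral norm and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values, padded with zeros. The best rank-$k$ error is
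$$\tau_k(X)=\Big(\sum_{i>k}\sigma_i(X)^2\Big)^{1/2}.$$
For a top singular pair $(u,v)$ of $G$, put $\mathrm{Tmsgn}_1(G)=uv^\top$ and $[G]_1=\sigma_1(G)uv^\top$. The space $U\otimes V$ consists of matrices with column space in $U$ and row space in $V$. Constants in $\lesssim$ are absolute.

We use two classical facts. Weyl's inequality gives $\sigma_i(G+S)\le\|G\|_2$ for $i>\operatorname{rank}S$. Mirsky's inequality gives $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$.

### 3.2 This work: Greedy Rank-One Descent

Let $\mathcal L$ be a self-adjoint positive operator on matrices, and set $\|X\|_{\mathcal L}^2=\langle X,\mathcal LX\rangle$. We minimize $f(X)=\frac12\|X-X^*\|_{\mathcal L}^2$ by
$$X^{(0)}=0,\qquad X^{(t+1)}=X^{(t)}+Z^{(t)},\qquad \operatorname{rank}Z^{(t)}\le1 .$$
Write
$$R^{(t)}=X^*-X^{(t)},\quad G^{(t)}=\mathcal LR^{(t)},\quad \lambda_t=\|G^{(t)}\|_2,\quad e_t=\|R^{(t)}\|_{\mathcal L}.$$
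With $D=\mathrm{Tmsgn}_1(G^{(t)})$, the three rules are
$$\text{TSD: } Z^{(t)}=\lambda_tD,\qquad \text{MP: } Z^{(t)}=\frac{\lambda_tD}{\|D\|_{\mathcal L}^2},\qquad \text{PGD: } Z^{(t)}\in\operatorname*{arg\,min}_{\operatorname{rank}Z\le1}f(X^{(t)}+Z).$$

**Organization.** Section 4 contains the upper and lower bounds, Section 5 the application, and Section 6 the remaining questions. The two main technical lemmas are proved in the appendices.

## 4 Main Results

Throughout, $\delta_0<1/8$ is a sufficiently small absolute constant.

**Assumption 4.1 (Conditioning).** $\mathcal L=\mathcal I+\Delta$, where $\|\Delta X\|_F\le\delta\|X\|_F$ for all $X$, and $0<\delta\le\delta_0$.

**Assumption 4.2 (Greedy steps).** $e_{t+1}^2\le e_t^2-(1-\delta)\lambda_t^2$ for all $t$.

The identity
$$e_{t+1}^2=e_t^2-2\langle G^{(t)},Z^{(t)}\rangle+\|Z^{(t)}\|_{\mathcal L}^2\tag{1}$$
shows that TSD satisfies Assumption 4.2. So do MP and PGD, which decrease $f$ at least as much from any given point.

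### 4.1 Convergence Analysis of Greedy Rank-One Descent

**Theorem 4.1 (Optimal rates below saturation).** Under Assumptions 4.1 and 4.2, the following hold.

1. *Lebesgue-type inequality:* There is an absolute constant $C_0$ such that, for all integers $t\ge0$ and $k,q\ge1$,
$$e_{2t+2q+k}^2\le\tau_k(X^*)^2+C_0\,\delta\log\Big(\frac{t+k+q}{\delta q}\Big)e_t^2 .\tag{2}$$

2. *Global rate:* There is an exponent
$$\alpha_\delta=\tfrac12\log_2\tfrac1\delta-\tfrac12\log_2\log\tfrac1\delta-O(1),\qquad \alpha_\delta\ge1,$$
with the following property. Let $0<\alpha\le\alpha_\delta$, let $r\ge1$ be an integer, and let $A,\zeta\ge0$. If $\tau_k(X^*)\le A(1+k/r)^{-\alpha}+\zeta$ for all $k\ge0$, then
$$e_t\le2A\Big(\frac{9\log(1/\delta)}{1+t/r}\Big)^{\alpha}+2\zeta\qquad\text{for all }t\ge0.\tag{3}$$

*Proof.* Assumption 4.2 provides a time $t'\in[t,t+q)$ with $\lambda_{t'}^2\le2e_t^2/q$. Put
$$R=R^{(t')},\quad \sigma_i=\sigma_i(R),\quad N=t'+k,\quad j=\lceil\delta q\rceil,\quad \Lambda^2=\sum_{u=0}^{N-1}\lambda_{t'+u}^2 .$$
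Both $\|R\|_F^2$ and $\Lambda^2$ are at most $2e_t^2$. We split the spectrum of $R$ into three ranges.

First, $R=G^{(t')}-\Delta R$ and $j-1\le\delta q$. Mirsky's inequality gives
$$\sum_{i<j}\sigma_i^2\le\big(\sqrt{j-1}\,\lambda_{t'}+\delta\|R\|_F\big)^2\lesssim\delta e_t^2 .$$

Second, let $S^2=\sum_{j\le i\le N}\sigma_i^2$. Lemma A.1 bounds $S-\Lambda$ from above, and $S+\Lambda\le3e_t$. Hence
$$S^2-\Lambda^2\lesssim\delta\log\Big(\frac{t+k+q}{\delta q}\Big)e_t^2 .$$
This also holds when $j>N$, since then $S=0$.

Third, $\operatorname{rank}X^{(t')}\le t'$ implies $\sum_{i>N}\sigma_i^2\le\tau_k(X^*)^2$.

Summing Assumption 4.2 over the block yields
$$e_{t'+N}^2\le(1+\delta)\|R\|_F^2-(1-\delta)\Lambda^2\le\sum_i\sigma_i^2-\Lambda^2+4\delta e_t^2 .$$
Insert the three bounds. Since $t'+N\le2t+2q+k$ and the errors are nonincreasing, (2) follows.

For the second statement, define
$$\theta=\frac1{\log(1/\delta)},\quad \gamma=2+3\theta,\quad \varepsilon^2=C_0\delta\log\frac3{\theta\delta},\quad \alpha_\delta=\frac{\log(1/(2\varepsilon))}{\log\gamma}.$$
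This exponent has the stated expansion. For small $\delta_0$ we have $\gamma\le3$, $\varepsilon\le\frac12$ and $\alpha_\delta\ge1$.

Let $t_i=\lfloor3r\gamma^i\rfloor-3r$ and $k_i=\lceil3\theta r\gamma^i\rceil$. The integer $2t_i+3k_i$ is at most $3r\gamma^{i+1}-3r$, and hence at most $t_{i+1}$. Also $t_i+2k_i\le3k_i/\theta$. Applying (2) with $k=q=k_i$ gives
$$e_{t_{i+1}}\le A(3\theta\gamma^i)^{-\alpha}+\zeta+\varepsilon e_{t_i}.$$
Put $a_i=\gamma^{i\alpha}(e_{t_i}-2\zeta)_+$. Because $\varepsilon\gamma^\alpha\le\frac12$, we have $a_{i+1}\le A\theta^{-\alpha}+a_i/2$. Since $a_0\le2A$, induction gives $a_i\le2A\theta^{-\alpha}$. Finally, $t_i\le t<t_{i+1}$ implies $1+t/r\le9\gamma^i$ and $e_t\le e_{t_i}$. This proves (3). ∎

**Remark 4.1 (Why blocks are needed).** If $X^*$ has rank $r$, the one-step rank-dependent estimate is $\lambda_t^2\ge(1-\delta)e_t^2/(r+t)$. It gives an exponent below $\frac12$, however small $\delta$ is. Lemma A.1 shows that $N$ rank-one steps collect nearly as much energy as one exact rank-$N$ truncation.

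**Remark 4.2 (Bounded nuclear norm).** Since $\tau_k(X^*)\le\|X^*\|_*(1+k)^{-1/2}$, (3) gives $e_t=O(\|X^*\|_*t^{-1/2})$. This is the order of best rank-$t$ approximation on the nuclear norm ball. Under Assumption 4.1, it raises the known exponent from $0.182$ to $\frac12$.

**Example 4.1 (Sharpness for inexact steps).** Let $\mathcal L=\mathcal I$, let $X^*$ be an infinite rank-one matrix of unit norm, and let $\sin^2\varphi=\delta/2$. At each step, take a largest singular component $hxy^\top$ of the residual and unused coordinate vectors $x',y'$. Choose
$$Z=h(x\cos\varphi+x'\sin\varphi)(y\cos\varphi+y'\sin\varphi)^\top .$$
The component is replaced by two components of size $h\sin\varphi$, so Assumption 4.2 holds with equality. At $t=2^i-1$ the error is $\delta^{i/2}=(t+1)^{-\frac12\log_2(1/\delta)}$.

### 4.2 Saturation of the Exact Methods

We now show that a perturbation of the Hessian forces similar branching on the exact methods.

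**Theorem 4.2 (Saturation).** There is an absolute constant $C_1$ with the following property. Let $0<\delta\le\delta_0$, and let $p\ge12$ be even. There are an operator $\mathcal L$ on infinite matrices satisfying Assumption 4.1 and a matrix $X^*$ of rank $p(p+2)$ such that TSD, MP and PGD generate the same uniquely determined sequence. This sequence satisfies
$$\|R^{(t)}\|_F\gtrsim\frac{\|X^*\|_F}{p}\,(t+1)^{-\beta}\quad\text{for all }t\ge0,\qquad \beta=\frac{\log(C_1p/\delta)}{\log(2-10/p)}.\tag{4}$$
For each $T$, the first $T$ steps also occur in a problem with at most $p(p+2)+T$ rows and columns.

*Proof.* Put $a=\delta/(C_1p)$, with $C_1$ large. We first prescribe a trajectory and then build an operator that generates it.

*Step 1: Elementary operations.* A *piece* is a matrix $hxy^\top$ with unit vectors $x,y$ and amplitude $h>0$. Every residual will be a finite sum of pieces with mutually orthogonal left vectors and mutually orthogonal right vectors.

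To process a piece $\pi=h_\pi xy^\top$, allocate coordinate vectors $x',y'$ that have not been used before. Subtract
$$Z_\pi=h_\pi[xy^\top+F_\pi]_1,\qquad\text{leaving}\qquad Y_\pi=\pi-Z_\pi .$$
There are three choices of $F_\pi$, where $b>0$ is a small parameter that may depend on $\pi$.

- *Removal:* $F_\pi=0$. Then $Y_\pi=0$.
- *Shift:* $F_\pi=b\,xy'^\top$. Then $Y_\pi=-h_\pi F_\pi$ is one piece of amplitude $h_\pi b$.
- *Split:* $F_\pi=b(xy'^\top+x'y^\top)$. The second eigenvalue of $\left(\begin{smallmatrix}1&b\\b&0\end{smallmatrix}\right)$ is $O(b^2)$, so $Y_\pi=-h_\pi F_\pi+O(h_\pi b^2)$. Its SVD gives two pieces of amplitudes $h_\pi b(1+O(b))$.

In a split, $Y_\pi$ is represented by a symmetric $2\times2$ matrix with eigenvalues of opposite signs and nonzero trace. The two new amplitudes therefore differ.

*Step 2: The trajectory.* Define even integers
$$N_0=p,\qquad N_{j+1}=2\Big\lfloor\frac{pN_j}{p+4}\Big\rfloor .$$
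By induction, $N_{j+1}\ge\Gamma N_j$, where $\Gamma=2-10/p>1$.

Generation $j$ has $N_j$ groups. Each group $g$ contains $p$ pieces called *carriers*, one *mask* $\mu_gM_g$, and one *counterweight* $w_gW_g$. Here $M_g$ and $W_g$ have unit norm. The pieces of generation $j$ are divided into five classes.

1. There are $pN_j-2N_{j+1}\ge pN_{j+1}/2$ carriers in the first class. Exactly $pN_{j+1}/2$ of them are split, producing the next carriers. The others are removed.
2. Another $N_{j+1}$ carriers are shifted, producing the next counterweights.
3. The last $N_{j+1}$ carriers are shifted, producing the next masks.
4. The masks are removed.
5. The counterweights are removed.

All class sizes are even, so the two children of a split can be assigned to the same class. The assignment to groups is arbitrary.

We require each amplitude in class $c$ of generation $j$ to lie within ten percent of $4^{-c}a^j$. For generation zero, take a diagonal matrix $X^*$ with distinct entries of these sizes. For later generations, each parameter $b\lesssim a$ can be chosen anywhere in a small interval.

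The new amplitudes and $\|Z_\pi\|_2$ are nonconstant analytic functions of $b$. We may therefore choose the parameters successively so that, within each generation, the amplitudes are distinct and the numbers $\|Z_\pi\|_2$ are distinct.

Process the generations in order, their classes in order, and each class by decreasing $\|Z_\pi\|_2$. This defines residuals $R^{(t)}$ with $R^{(0)}=X^*$.

Every nonzero entry of $F_\pi$ lies in a newly allocated row or column. Thus $F_\pi$ is orthogonal to all earlier $F_{\pi'}$ and to every residual before $\pi$ is processed. Each mask or counterweight after generation zero is a multiple of its parent's $F_\pi$. It follows that the matrices $M_g,W_g$ form an orthonormal family.

*Step 3: The operator.* Let $(\kappa_g)$ be scalars to be determined. For a carrier $\pi$ of group $g$, define $E_\pi$ by
$$\mu_gE_\pi=\begin{cases}h_\pi F_\pi,&\pi\text{ is in class 1 or 2},\\ h_\pi F_\pi-\kappa_{g'}w_{g'}M_{g'},&\pi\text{ produces the mask of group }g'.\end{cases}\tag{5}$$
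In both cases $E_\pi$ is a multiple of $F_\pi$. We require
$$\kappa_gw_g+\sum_{\pi\in g}\langle E_\pi,Y_\pi\rangle=0\qquad\text{for every }g,\tag{6}$$
where the sum runs over the carriers of $g$.

In generation $j$ we have $w_g\gtrsim a^j$, $\|Y_\pi\|_F\lesssim a^{j+1}$ and $\|E_\pi\|_F\lesssim a(1+\|\kappa\|_\infty)$. Hence (6) is a fixed-point equation for an affine map on $\ell^\infty$ whose constant term and linear part both have norm $O(pa^2)$. It has a solution with $\|\kappa\|_\infty\lesssim pa^2$.

Now set
$$E_g=\kappa_gW_g+\sum_{\pi\in g}E_\pi,\qquad \Delta X=\sum_g\big(\langle M_g,X\rangle E_g+\langle E_g,X\rangle M_g\big).\tag{7}$$
The orthogonality from Step 2 gives
$$\Big\|\sum_gz_gE_g\Big\|_F\lesssim(\sqrt p\,a+pa^2)\|z\|_{\ell^2}.$$
So $\Delta$ is self-adjoint and has norm at most $\delta$ when $C_1$ is large. Let $\mathcal L=\mathcal I+\Delta$.

*Step 4: All three rules follow the trajectory.* Fix $t$, and let $\mathcal P$ be the set of unprocessed pieces in the current class. Let $U$ and $V$ be spanned by the left and right vectors of $\{Z_\pi:\pi\in\mathcal P\}$. Put $\lambda=\max_{\pi\in\mathcal P}\|Z_\pi\|_2$. Lemma B.1 shows that
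$$\mathcal LR^{(t)}=\sum_{\pi\in\mathcal P}Z_\pi+Q,\qquad Q\in U^\perp\otimes V^\perp,\quad\|Q\|_2\le\lambda/2,\tag{8}$$
$$\Delta(U\otimes V)\subseteq U^\perp\otimes V^\perp.\tag{9}$$
By (8), the prescribed step is the unique top singular component of $G^{(t)}$. By (9), $\|D\|_{\mathcal L}=\|D\|_F$ on $U\otimes V$. Thus TSD and MP take this step.

PGD maximizes $\langle G^{(t)},D\rangle^2/\|D\|_{\mathcal L}^2$ over $D=uv^\top$ with unit $u,v$, and then performs an exact line search. Let $s_1=\operatorname{dist}(u,U)$, $s_2=\operatorname{dist}(v,V)$ and $z=s_1^2+s_2^2$. Then (8) gives
$$|\langle G^{(t)},D\rangle|\le\lambda\Big(\sqrt{(1-s_1^2)(1-s_2^2)}+\tfrac12s_1s_2\Big)\le\lambda(1-z/4).$$
Let $D_1$ be the projection of $D$ onto $U\otimes V$, so that $\|D-D_1\|_F^2\le z$. By (9),
$$|\langle D,\Delta D\rangle|\le2|\langle D-D_1,\Delta D_1\rangle|+\delta z\le2\delta s_1s_2+\delta z\le2\delta z .$$
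If $z>0$, then $(1-z/4)^2\le1-z/4<1-2\delta z$, so the quotient is less than $\lambda^2$. Every maximizer therefore has $z=0$, and PGD takes the prescribed step too.

*Step 5: The rate.* Suppose step $t$ processes a piece of generation $j$. Then $\|R^{(t)}\|_F\gtrsim a^j$. Also $t+1\ge\Gamma^j$, because $t\ge N_{j-1}\ge\Gamma^j$ when $j\ge1$. Since $a=\Gamma^{-\beta}$ and $\|X^*\|_F\le p$, we obtain (4).

For the finite version, compress $\mathcal L$ to the rows and columns used by $X^*$ and the first $T$ steps. Assumption 4.1 is preserved. Each rule still selects the same step, because its unique optimizer lies in this subspace. ∎

**Remark 4.3 (The saturation order).** For any of the three rules, let $\alpha^*(\delta)$ be the supremum of those $\alpha$ for which $\tau_k(X^*)=O(k^{-\alpha})$ implies $e_t=O(t^{-\alpha})$ in every problem satisfying Assumption 4.1. Taking $p=2\lceil\log(1/\delta)\rceil$ in Theorem 4.2 gives
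$$\tfrac12\log_2\tfrac1\delta-O(\log\log\tfrac1\delta)\le\alpha^*(\delta)\le\log_2\tfrac1\delta+O(\log\log\tfrac1\delta).$$
Taking $p=12$ shows that, for every $\delta>0$, exponential convergence already fails for a solution of rank $168$.

## 5 Low-Rank Matrix Recovery

Let $X^*\in\mathbb R^{n_1\times n_2}$ have rank at most $r$, and suppose we observe $y=\mathcal A(X^*)+\xi\in\mathbb R^m$. We apply the three rules to $f(X)=\frac12\|\mathcal A(X)-y\|^2$, with $G^{(t)}=-\nabla f(X^{(t)})$ and $\mathcal L=\mathcal A^*\mathcal A$.

**Definition 5.1 (RIP).** The operator $\mathcal A$ has the $(K,\delta)$-RIP if $\big|\|\mathcal A(X)\|^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le K$.

**Theorem 5.1 (Recovery without refitting).** If $\mathcal A$ has the $(r+T,\delta)$-RIP with $0<\delta\le\delta_0$, then TSD, MP and PGD satisfy
$$\|X^{(T)}-X^*\|_F\le3\Big(\frac{18\log(1/\delta)}{1+T/r}\Big)^{\alpha_\delta}\|X^*\|_F+8\sqrt{r+T}\,\|\mathcal A^*\xi\|_2 .$$

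*Proof.* Choose $\mathcal S=U\otimes V$ containing $X^*$ and the first $T$ steps, with $\dim U,\dim V\le r+T$. The compression $\mathcal L_{\mathcal S}$ satisfies Assumption 4.1. The minimizer of $f$ on $\mathcal S$ is $\widehat X=X^*+\mathcal L_{\mathcal S}^{-1}P_{\mathcal S}\mathcal A^*\xi$, and
$$\|\widehat X-X^*\|_F\le\zeta:=2\sqrt{r+T}\,\|\mathcal A^*\xi\|_2 .$$
By the RIP on rank-one matrices, each step decreases $2f$ by at least $(1-\delta)\|G^{(t)}\|_2^2$. Compression does not increase the spectral norm. Thus the first $T$ steps satisfy Assumption 4.2 for the problem on $\mathcal S$, and we may continue them by TSD within $\mathcal S$.

We have $\tau_k(\widehat X)\le2^{\alpha_\delta}\|X^*\|_F(1+k/r)^{-\alpha_\delta}+\zeta$ for all $k$. Apply (3) to $\widehat X$, and use $\|X^{(T)}-X^*\|_F\le\frac32e_T+\zeta$. ∎

**Remark 5.1 (Gaussian measurements).** With independent $\mathcal N(0,1/m)$ entries, the $(K,\delta)$-RIP holds with probability at least $1-2e^{-c\delta^2m}$ once $m\ge C\delta^{-2}K(n_1+n_2)$ (Candès and Plan, 2011, Theorem 2.3 and its proof). Let $m=\rho r(n_1+n_2)$ with $\rho$ large. Choose $T=\lfloor r\sqrt\rho\rfloor$ and $\delta=\rho^{-1/8}$. Then $\alpha_\delta\gtrsim\log\rho$, and for $\xi=0$ we obtain
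$$\|X^{(T)}-X^*\|_F\le e^{-c'\log^2\rho}\,\|X^*\|_F$$
simultaneously for all $X^*$ of rank at most $r$.

## 6 Discussion

Greedy rank-one descent matches best low-rank approximation up to an algebraic order $\Theta(\log(1/\delta))$, and in the worst case no further. The obstruction is that a slightly rotated rank-one correction replaces one singular component by two smaller ones.

Some questions are not settled here. For the exact rules, the leading constant of the saturation order lies between $\frac12$ and $1$. The upper bound needs small $\delta$ and does not cover strongly damped steps. The operator in Theorem 4.2 is specially constructed, so faster rates remain possible for structured operators such as Kronecker sums.

## A Technical Lemma for Subsection 4.1

The proof below uses running minima as in Jones (1987), and the dyadic argument of the Rademacher–Menshov inequality.

**Lemma A.1 (A Lower Bound on the Accumulated Descent).** Under Assumptions 4.1 and 4.2, for $t\ge0$ and $1\le j\le N$,
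$$\Big(\sum_{i=j}^N\sigma_i(R^{(t)})^2\Big)^{1/2}-\Big(\sum_{u=0}^{N-1}\lambda_{t+u}^2\Big)^{1/2}\lesssim\delta\Big(1+\log\frac Nj\Big)e_t .$$

*Proof.* The argument does not use $X^{(0)}=0$, and the case $e_t=0$ is trivial. We may therefore take $t=0$ and $e_0=1$. Write $\sigma=(\sigma_i(R^{(0)}))_i$.

*Step 1: Increments between running minima.* By (1) and $e_{u+1}\le e_u$, we have $\|Z^{(u)}\|_F\le2\lambda_u/(1-\delta)$.

For $0\le u<N$, let $u^\circ$ be the first index at which $\min(\lambda_0,\dots,\lambda_u)$ is attained. Put $c(u)=1-e_{u^\circ}^2$, which is nondecreasing and lies in $[0,1]$. For $u\le v$,
$$\|R^{(u^\circ)}-R^{(v^\circ)}\|_{\mathcal L}^2=c(v)-c(u)-2\sum_{u^\circ\le i<v^\circ}\langle Z^{(i)},G^{(v^\circ)}\rangle .$$
Each $Z^{(i)}$ has rank at most one, and $\lambda_{v^\circ}\le\lambda_i$. The corresponding inner product is therefore at most $4\lambda_i^2$ in absolute value. Assumption 4.2 now gives
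$$\|R^{(u^\circ)}-R^{(v^\circ)}\|_F^2\lesssim c(v)-c(u).$$

*Step 2: Perturbed spectra.* Let $\phi(u)$ be the singular value sequence of
$$R^{(0)}+\Delta R^{(u^\circ)}=G^{(u^\circ)}+\sum_{i<u^\circ}Z^{(i)} .$$
The last sum has rank at most $u$. Weyl's inequality gives
$$\phi_i(u)\le\lambda_{u^\circ}\le\lambda_u\qquad\text{for }i>u.\tag{10}$$
Mirsky's inequality and Step 1 give
$$\|\phi(0)-\sigma\|_{\ell^2}\lesssim\delta,\qquad\|\phi(u)-\phi(v)\|_{\ell^2}^2\lesssim\delta^2|c(u)-c(v)|.\tag{11}$$

*Step 3: Chaining.* Let $J=\lceil\log_2(N/j)\rceil$. For $0\le l\le J$, take the nested dyadic partition of $[0,1]$ into $2^l$ intervals. Let $u_l$ be the first index for which $c(u_l)$ lies in the same interval as $c(u)$. In particular, $u_0=0$.

As $u$ varies, the vector $\phi(u_l)-\phi(u_{l-1})$ takes at most $2^l$ values. By (11), each has squared norm $O(\delta^22^{-l})$. Bounding a maximum by a sum gives
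$$\sum_i\max_u|\phi_i(u_l)-\phi_i(u_{l-1})|^2\lesssim\delta^2 .$$
Define $d_i=\max_u|\phi_i(u_J)-\sigma_i|$. Summing over the levels, and using (11) once more, we obtain
$$\|d\|_{\ell^2}\lesssim\delta(J+1),\qquad\|\phi(u)-\phi(u_J)\|_{\ell^2}\lesssim\delta\sqrt{j/N}.\tag{12}$$

*Step 4: Averaging over windows.* For $0\le u<N$ and $u<i\le u+j$, (10) implies
$$\sigma_i\le\lambda_u+d_i+|\phi_i(u)-\phi_i(u_J)|.$$
Every index $i$ occurs in at most $j$ such pairs, and in exactly $j$ if $j\le i\le N$. Take the Euclidean norm over all pairs and divide by $\sqrt j$. This gives
$$\Big(\sum_{i=j}^N\sigma_i^2\Big)^{1/2}\le\Big(\sum_{u<N}\lambda_u^2\Big)^{1/2}+\|d\|_{\ell^2}+\sqrt{N/j}\,\max_u\|\phi(u)-\phi(u_J)\|_{\ell^2}.$$
The lemma follows from (12). ∎

## B Technical Lemma for Subsection 4.2

**Lemma B.1 (Structure of the Gradient).** If $C_1$ is large enough, the trajectory and operator constructed in Theorem 4.2 satisfy (8) and (9) at every time.

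*Proof.* Suppose step $t$ belongs to generation $j$.

For a piece $\pi$ of this generation, let $U_\pi$ be spanned by its left vector and by all left coordinate vectors allocated to it or its descendants. Define $V_\pi$ in the same way on the right. Call $U_\pi\otimes V_\pi$ the *block* of $\pi$. Each mask of an earlier generation is given its own one-dimensional block. By construction, distinct blocks have orthogonal left spaces and orthogonal right spaces. In particular, every block not belonging to $\mathcal P$ lies in $U^\perp\otimes V^\perp$.

*Step 1: The nonzero terms.* The number $\langle M_g,R^{(t)}\rangle$ equals $\mu_g$ while the mask is present. It is zero before the mask is created, because its column is still unused. It is zero after removal, because all later pieces have left and right vectors orthogonal to those of the mask. The same holds for counterweights.

For a carrier $\pi$, the number $\langle E_\pi,R^{(t)}\rangle$ is zero until $\pi$ is processed. It then equals $\langle E_\pi,Y_\pi\rangle$ for the rest of that generation. Hence (7) becomes
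$$\Delta R^{(t)}=\sum_{\operatorname{gen}(g)\le j}\langle E_g,R^{(t)}\rangle M_g+\sum_{\substack{\operatorname{gen}(g)\in\{j,j+1\}\\ M_g\text{ present}}}\mu_gE_g+\sum_{\substack{\operatorname{gen}(g)=j+1\\ W_g\text{ present}}}\kappa_gw_gM_g .\tag{13}$$

The matrices in (13) are located as follows.

| Generation of $g$ | Block of $M_g$ | Blocks of the summands of $E_g$ |
|---|---|---|
| $j$ | class 4 | classes 1, 2, 3, 5 |
| $j+1$ | class 3 | classes 1, 2 |

Expand each $\mu_gE_g$ into its summands. Every term of (13) then lies in one block, and each block receives a bounded number of terms. Each term has spectral norm $O(pa^{j+1})$. For the first sum, this follows from $\|E_g\|_*\lesssim pa$ and $\|R^{(t)}\|_2\le a^j$. Consequently,
$$\|\Delta R^{(t)}\|_2\lesssim pa^{j+1}.\tag{14}$$

*Step 2: Proof of (8).* We claim that, for each $\pi\in\mathcal P$, the part of $\Delta R^{(t)}$ in the block of $\pi$ is exactly $h_\pi F_\pi$. Let $g$ be the group of $\pi$.

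- *Classes 1 and 2.* All masks of generation $j$ are present, and none of generation $j+1$ is. The last sum in (13) lies in blocks of class 3. The only term in the block of $\pi$ is $\mu_gE_\pi=h_\pi F_\pi$.
- *Class 3.* All counterweights of generation $j+1$ are present. If $\pi$ produces the mask of $g'$, its block contains $\mu_gE_\pi+\kappa_{g'}w_{g'}M_{g'}$. This equals $h_\pi F_\pi$ by (5).
- *Class 4.* The block contains only $\langle E_g,R^{(t)}\rangle M_g$. All carriers of $g$ have been processed, and its counterweight is present. The coefficient vanishes by (6).
- *Class 5.* The only possible term is $\mu_g\kappa_gW_g$. It is absent because the mask of $g$ has been removed.

Thus the part of $\mathcal LR^{(t)}$ in the block of $\pi$ is $\pi+h_\pi F_\pi$. Its top singular component is $Z_\pi$, and its second singular value is $O(a^{j+1})$.

Let $c$ be the current class. Then $\lambda\ge0.9\cdot4^{-c}a^j$, while every present piece outside $\mathcal P$ has amplitude at most $1.1\cdot4^{-c-1}a^j$. Since $pa\le1/C_1$, (14) gives $\|Q\|_2\le\lambda/2$ for large $C_1$. This proves (8).

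*Step 3: Proof of (9).* Let $X\in U\otimes V$. We check that each summand
$$\langle M_g,X\rangle E_g+\langle E_g,X\rangle M_g$$
lies in $U^\perp\otimes V^\perp$. This holds whenever one of $M_g,E_g$ lies in that space, since that matrix is then orthogonal to $X$.

If $\operatorname{gen}(g)<j$, then $M_g$ lies in that space. If $\operatorname{gen}(g)\in\{j,j+1\}$, the table shows that $M_g$ and $E_g$ occupy disjoint sets of classes. At least one of them avoids the current class and so lies in that space.

If $\operatorname{gen}(g)\ge j+2$, every nonzero entry of $M_g$ and of $E_g$ lies in a row or column allocated after generation $j$. Both inner products with $X$ then vanish. This proves (9). ∎
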